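\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Price of Unpredictability: Age of Information Against an Adversary That Listens}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station updates $N$ users, one per slot, and receives acknowledgements. An adversary that sees the past, but not the current decision, may block one user per slot in at most $\alpha T$ of $T$ slots. For fixed $0<\alpha<1$, $N\to\infty$ and $T/N\to\infty$, we show that the minimax age over all scheduling algorithms exceeds the age of unjammed round robin by
\[
(1+o(1))\max_{0\le s\le\alpha}\Big\{\frac{s^2T}{2N}+c_0(\alpha-s)^{2/3}(1-s)^{1/3}N^{1/3}\Big\},\qquad c_0=\frac{3}{2^{5/3}}.
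\]
Both players have explicit strategies that attain this value. The adversary blocks one user for $sT$ consecutive slots and spends the rest of its budget guessing the schedule. The best $s$ is zero up to a critical horizon of order $N^{4/3}$, where it jumps. If a blocked update is lost only with a fixed probability $\eps<1$, and the adversary may block $J$ users per slot and $\alpha JT$ in total, the long-run minimax age is $\frac{N+1}{2}+c_0(\alpha\eps J)^{2/3}N^{1/3}+O(J)$. For $J=1$, this cube-root law extends to finitely many large classes of weighted users with unreliable channels. There we obtain its order for every $\alpha$, and its exact coefficient for $\alpha$ below a positive threshold.
\end{abstract}

\section{Introduction}
The age of information \cite{kaul} rewards regular service. With $N$ identical users on one reliable channel, round robin is optimal and has age $\frac{N+1}{2}$ \cite{kadota}. A jammer punishes regular service, because it can tell whose turn is next. Choosing the user uniformly at random leaves nothing to predict, but it doubles the age to $N$. This paper determines how random a schedule has to be, and what that randomness costs.

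Our starting point is the game of Banerjee and Ulukus \cite{bu}, in which an adversary blocks one user at a time in at most $\alpha T$ of $T$ slots. They show that deterministic algorithms fail, and that the worst attack on uniform random scheduling is one consecutive block on one user. They place the optimal age between $\frac{\alpha^2T}{2N}$ and $\frac{T+1}{2N}+N-1$. Their adversary fixes its actions in advance. The longer version \cite{fresh} lets the players use past observations, but the equilibria in \cite{game,fresh} concern stationary randomized algorithms, whose past says nothing about their future. Reference \cite{bue} studies max-age scheduling against an adversary that sees the past. That adversary blocks sub-carriers, and the user can be chosen deterministically. Reference \cite{bbs} studies competitive ratios against an unconstrained adversary, and \cite{xiao,kriouile} study attacks on a single link.

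The conflict between regularity and unpredictability is also known outside this literature. Slot schedules are randomized against selective jamming in \cite{pajic,tiloca}. Patrol schedules with nearly regular or high-entropy return times are designed in \cite{kempe,duan}. To our knowledge, even the order of the age that must be paid for unpredictability was not known.

In this paper, we solve the game of \cite{bu} asymptotically when the adversary sees the past and the base station receives acknowledgements. We place no restriction on the form of either strategy. Theorem~\ref{th:1} gives the minimax excess age up to a factor $1+o(1)$ whenever $N\to\infty$ and $T/N\to\infty$. The base station should draw from a pool of at most about $N^{2/3}$ oldest users. The adversary has a second attack besides the consecutive one: it blocks each user with probability proportional to how overdue that user is. This attack dominates for $T\ll N^{4/3}$, and the consecutive attack dominates for $T\gg N^{4/3}$. When blocking succeeds with probability less than one, the long-run age is finite. Theorem~\ref{th:2} determines it for identical users up to an additive $O(J)$, where $J$ users can be blocked at once. Theorem~\ref{th:3} treats finitely many classes of weighted users with unreliable channels and $J=1$, with the exact coefficient for small enough $\alpha$.

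We borrow several ideas. The expansion of the age over intervals of slots is a pathwise form of the trains of \cite{bu}, and the consecutive attack is theirs. Randomizing only among old users resembles threshold ALOHA \cite{aloha}. Our rule for the pool size works like a virtual queue \cite{neely}. The proof of Theorem~\ref{th:3} puts a price on transmissions, as in Whittle's relaxation \cite{whittle}.

\section{System Model and Problem Formulation}
In each slot $t=1,\ldots,T$, the base station (BS) sends a fresh update to at most one of $N$ users. Simultaneously, the adversary blocks at most $J$ users. It may use at most $\alpha JT$ blockings in total, where $0<\alpha<1$ is fixed. An update to a blocked user is lost with probability $\eps$, and any other update is delivered. The channel of \cite{bu} has $J=1$ and $\eps=1$.

The ages start at $a_i(1)=1$. If user $i$ is updated in slot $t$, then $a_i(t+1)=1$, and otherwise $a_i(t+1)=a_i(t)+1$. Both players see all past actions and outcomes, and they randomize independently given the past. Our scheduling algorithms use only acknowledgements. For an algorithm $\pi$ and an adversary $\sigma$, let
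\begin{align}
\Delta^{\pi,\sigma}=\frac{1}{NT}\sum_{t=1}^T\sum_{i=1}^N\E[a_i(t)],\qquad
\Delta^*=\sup_\sigma\inf_\pi\Delta^{\pi,\sigma}=\inf_\pi\sup_\sigma\Delta^{\pi,\sigma}.
\end{align}
The last equality is the minimax theorem for finite games.

For an interval $I$ of slots, let $D(I)$ be the number of distinct users updated in $I$. Define the \emph{deficit} $\delta(I)=\min(|I|,N)-D(I)\ge0$. For $\ell<t$, we have $a_i(t)>\ell$ exactly when user $i$ is not updated in $[t-\ell,t-1]$. Hence
\begin{align}\label{eq:sum}
\sum_i a_i(t)=\sum_{\ell=0}^{t-1}\big(N-D([t-\ell,t-1])\big).
\end{align}
Unjammed round robin has no deficits. For $T\ge N$, its age is $\Delta_0=\frac{N+1}{2}-\frac{N^2-1}{6T}$. Therefore
\begin{align}\label{eq:X}
NT(\Delta^{\pi,\sigma}-\Delta_0)=\E[X],\qquad X=\sum_{I\subseteq[1,T-1]}\delta(I).
\end{align}

Our adversaries are first described without the total budget. Suppose that, given the past, an adversary uses on average at most $\rho$ blockings per slot in every block of some fixed length. Suppose also that its budget is at least $\rho'T$ with $\rho'>\rho$. By Azuma's inequality, it overruns the budget with probability $e^{-\Omega(T)}$, at a rate independent of $N$. The total age is at most $NT^2$. Stopping before an overrun therefore changes the expected total age by at most $NT^2e^{-\Omega(T)}$. This is negligible in every limit below, and we call it \emph{truncation}.

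\section{Analysis of Age}
We start with the lower bound. Fix $0<\rho\le J$ and put
\begin{align}
K=\big\lceil(\eps\rho N^2/2)^{1/3}\big\rceil,\quad g=N-K,\quad y_i(t)=(a_i(t)-g)^+,\quad Y(t)=\sum_iy_i(t).
\end{align}
The \emph{proportional adversary} is silent for $N$ slots. Afterwards, it blocks user $i$ with probability $\min(1,\rho y_i(t)/Y(t))$. These probabilities sum to at most $\rho\le J$, so they are the marginals of a random set of at most $J$ users. If $Y$ is large, the ages are already large. If $Y$ is small, the BS must serve users that carry a large share of $Y$, and these users are likely to be blocked. The following lemma makes this precise by tracking $\ln Y$.

\begin{lemma}\label{lem:1}
Let $32+8\rho\le K\le N/2$ and $T\ge2N$. There is an absolute constant $C$ such that, against the proportional adversary, every algorithm has
\begin{align}
\E[X]\ge(T-2N)\frac{3K^2}{2}\Big(1-C\frac KN-C\frac{1+\rho}{K}\Big)-K^3\ln(NT)-NK^2.
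\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal T=\{N+1,\ldots,T-N\}$. As in \eqref{eq:sum}, for $t>N$,
\begin{align}\label{eq:Y}
Y(t)=\sum_{\ell=g}^{t-1}\big(N-D([t-\ell,t-1])\big)=\frac{K(K+1)}2+\sum_{\ell=g}^{t-1}\delta([t-\ell,t-1]).
\end{align}
Call a slot \emph{empty} if no update is delivered in it. If $|I|<g$, then $\delta(I)$ is at least the number of empty slots in $I$. Each $t\in\mathcal T$ lies in $\Lambda_g=g(g-1)/2$ such intervals, all contained in $[1,T-1]$. Thus
\begin{align}\label{eq:Xlow}
X\ge\sum_{t\in\mathcal T}\Big(Y(t)-\frac{K(K+1)}2+\Lambda_g\one\{t\text{ empty}\}\Big).
\end{align}

Let $z(t)=y_i(t)$ if user $i$ is updated in slot $t$, and let $z(t)=0$ if the slot is empty. Put
\[
S(t)=Y(t)-z(t)=\sum_i(a_i(t+1)-g-1)^+.
\]
For $t\ge N$, the count in \eqref{eq:Y} gives $S(t)\ge K(K-1)/2\ge K^2/4$. Moreover, $Y(t+1)-S(t)$ is the number of users with $a_i(t+1)>g$. At most $g$ users are updated in $g$ slots, so
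\begin{align}\label{eq:growth}
Y(t+1)-S(t)\ge K,\qquad t\ge N.
\end{align}

If the BS picks user $i$ in slot $t\in\mathcal T$, the slot is empty with probability $\eps\min(1,\rho y_i/Y)$, and $z\le y_i$. We have $\min(1,x)\ge x-x^2/4$ and $\ln(Y/S)\le z/S\le z/Y+z^2/S^2$. Hence
\begin{align}\label{eq:empty}
\Prob(t\text{ empty})\ge\eps\,\E\Big[\min\Big(1,\frac{\rho z(t)}{Y(t)}\Big)\Big]\ge\eps\rho\,\E\Big[\ln\frac{Y(t)}{S(t)}-\frac{16+4\rho}{K^4}z(t)^2\Big].
\end{align}
By \eqref{eq:growth} and $1\le S\le NT$,
\begin{align}\label{eq:log}
\sum_{t\in\mathcal T}\ln\frac{Y(t)}{S(t)}=\sum_{t\in\mathcal T}\ln\frac{Y(t)}{S(t-1)}+\ln\frac{S(N)}{S(T-N)}\ge\sum_{t\in\mathcal T}\frac{K}{Y(t)}-\ln(NT).
\end{align}
A user that is updated with $y_i=z$ has just contributed $1,2,\ldots,z$ to $Y$. Also, $\sum_{t\le N}Y(t)\le NK^2$. Therefore
\begin{align}\label{eq:z2}
\sum_{t\in\mathcal T}z(t)^2\le2\sum_{t\in\mathcal T}Y(t)+2NK^2.
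\end{align}
Let $\zeta=(32+8\rho)/K\le1$. Since $\eps\rho\Lambda_g\le K^3$, inserting \eqref{eq:empty}--\eqref{eq:z2} into \eqref{eq:Xlow} gives
\[
\E[X]\ge\sum_{t\in\mathcal T}\E\Big[(1-\zeta)Y(t)+\frac{\eps\rho\Lambda_gK}{Y(t)}-\frac{K(K+1)}2\Big]-K^3\ln(NT)-NK^2.
\]
The first two terms in the bracket sum to at least $2\sqrt{(1-\zeta)\eps\rho\Lambda_gK}$. Finally, $\eps\rho\Lambda_g=K^3(1-O(K/N+1/K))$.
\end{proof}

For the rest of this section, $J=\eps=1$, $N\to\infty$ and $T/N\to\infty$. All error terms are uniform over the opponent's strategies. Define $\Lambda=N^2/2$, $M=T^2+TN^{4/3}$ and
\begin{align}
F(s)=\frac{(sT)^2}{2}+\frac32\big(\Lambda(\alpha-s)T\big)^{2/3}\big((1-s)T\big)^{1/3},\qquad F^*=\max_{0\le s\le\alpha}F(s).
\end{align}
The values $F(0)$ and $F(\alpha)$ show that $F^*=\Theta(M)$. Since deficits are nonnegative, attacks in disjoint periods add up.

\begin{lemma}\label{lem:2}
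There is an adversary against which every algorithm has $\E[X]\ge F^*-o(M)$.
\end{lemma}

\begin{proof}
Fix $0\le s<\alpha$ and $0<\rho<\frac{\alpha-s}{1-s}$, and let $L=\lfloor sT\rfloor$. In the first $T-L$ slots, run the proportional adversary, truncated at $\alpha T-L$ blockings. In the last $L$ slots, block user $1$.

By Lemma~\ref{lem:1}, the intervals in the first period contribute at least $(1-o(1))\frac32(\rho\Lambda)^{2/3}(1-s)T$ to $\E[X]$. In the second period, every interval of length at least $N$ has deficit at least $1$. This contributes at least $((L-N)^+)^2/2$. Letting $\rho$ increase to $\frac{\alpha-s}{1-s}$ gives $F(s)-o(M)$. The functions $F/M$ are equicontinuous on $[0,\alpha]$, so choosing the best $s$ on finer and finer grids proves the lemma.
\end{proof}

We now turn to the upper bound. Our algorithms pretend that user $i$ was updated in slot $1-i$. In all upper bounds, ages refer to this convention, which only increases them and makes them distinct. Sort them as $a_{[1]}>\cdots>a_{[N]}$, and call $r$ the \emph{rank} of the user with age $a_{[r]}$. The next lemma gives an exact drift formula for any group of users.

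\begin{lemma}\label{lem:3}
Consider $n$ users with ages $a_{[1]}>\cdots>a_{[n]}$. Let $a_{[n+1]}=0$, $e_r=a_{[r]}-a_{[r+1]}$ and $A=\sum_ra_{[r]}$. Suppose that one of the $r$ oldest is updated in the current slot with probability $Q_r$. Writing primes for the next slot,
\begin{align}\label{eq:rank}
\E[a'_{[r]}-a_{[r]}]=1-Q_re_r.
\end{align}
For any $P_r>0$ and $m_r=r/P_r$,
\begin{align}\label{eq:drift}
A+\E\Big[\sum_rm_r(a'_{[r]}-a_{[r]})\Big]=\sum_rm_r+\sum_rm_r(P_r-Q_r)e_r.
\end{align}
\end{lemma}

\begin{proof}
If one of the $r$ oldest users is updated, then $a'_{[r]}=a_{[r+1]}+1$. Otherwise, $a'_{[r]}=a_{[r]}+1$. This gives \eqref{eq:rank}. Multiply by $m_r$, sum over $r$, and use $A=\sum_rre_r=\sum_rm_rP_re_r$.
\end{proof}

Our algorithm has the parameters
\[
h=\lceil N^{0.5}\rceil,\qquad K_{\min}=h\lceil N^{0.1}\rceil,\qquad K_{\max}=h\lceil N^{0.2}\rceil,\qquad\eta=N^{-0.8}.
\]
It keeps a pool size $K_t$, starting from $K_1=K_{\min}$, and acts as follows in slot $t$.
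\begin{enumerate}
\item With probability $\eta$, it serves the oldest user. Otherwise, it serves a uniformly random member of the \emph{pool}, which consists of the ranks $2,\ldots,K_t+1$. A lost update to a pool member is a \emph{hit}.
\item It sets $u_t=1$ if there is a hit and $K_t<K_{\max}$. Independently, if $K_t>K_{\min}$, it sets $v_t=1$ with probability $K_t^2/\Lambda$. In all other cases these variables are $0$.
\item It sets $K_{t+1}=K_t+h(u_t-v_t)$.
\end{enumerate}
The algorithm knows neither $\alpha$ nor $T$. It serves the oldest user rarely because that user may be under a consecutive attack. We take $N$ large enough that $2\eta K_{\max}\le1$.

Call a slot \emph{holding} if the adversary blocks the oldest user, and \emph{guessing} if it blocks another user. Let $b_r=a_{[r]}-(N+1-r)$, so that $b_1\ge\cdots\ge b_N\ge b_{N+1}=0$. Let $\E_t$ denote expectation given the past and the adversary's action in slot $t$. The following lemma separates the costs of irregular service, lost updates and holding.

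\begin{lemma}\label{lem:4}
Against every adversary,
\[
(1-o(1))\E[X]\le\E\sum_{t=1}^T\Big(\frac{K_t^2}2+\Lambda\one\{\text{hit in }t\}+b_1(t)\one\{t\text{ holding}\}+2b_2(t)\Big)+O(TN^{1.2}).
\]
\end{lemma}

\begin{proof}
Let $W(t)=\sum_rb_r(t)$. When the pretended updates are counted, the argument for \eqref{eq:sum} gives $W(t)=\sum_{\ell\ge1}\delta([t-\ell,t-1])$. Hence $X\le\sum_tW(t)$.

For pool size $K$, the BS picks one of the $r$ oldest users with probability $P_r=\eta+(1-\eta)\min(1,\frac{r-1}K)$. Let $m_r=m_r(K)=r/P_r$. Then $m_1=1/\eta$, $m_r\le\frac{Kr}{r-1}\le2K$ for $2\le r\le K$, and $m_r=r$ for $r>K$. It follows that
\begin{align}\label{eq:m}
\sum_r(m_r-r)\le\frac{K^2}2+O(N),\qquad\sum_rm_r\le\Lambda+O(N^{1.4}),\qquad\sum_{r\ge2}m_r(b_r-b_{r+1})\le2Kb_2+W.
\end{align}
The last bound uses $m_r\le2K+r$ and $\sum_rr(b_r-b_{r+1})=W$.

Suppose that rank $j$ is blocked and that the BS picks it with probability $\psi$. Take $\psi=0$ if no user is blocked. Then $\psi\le1/K$, $P_r-Q_r=\psi\one\{r\ge j\}$ and $e_r=1+b_r-b_{r+1}$. By \eqref{eq:drift},
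\begin{align}\label{eq:fixedK}
W+\E_t\Big[\sum_rm_r(b'_r-b_r)\Big]=\sum_r(m_r-r)+\psi\sum_{r\ge j}m_r(1+b_r-b_{r+1}).
\end{align}
If $j\ge2$, then $\psi$ is the probability of a hit, and the last term is at most $\Lambda\psi+2b_2+W/K+O(N)$. If $j=1$, then $\psi=\eta=1/m_1$, and the last term is at most $b_1+2b_2+W/K+O(N^{1.2})$.

Let $H_t=\sum_rm_r(K_t)b_r(t)$. It remains to account for changes of the pool size. Each $m_r$ is nondecreasing in $K$, so shrinking the pool cannot increase $H$. Enlarging it changes $m_r$ only for $2\le r\le K+h$. For these $r$,
\[
m_r(K+h)\le(1+h/K)m_r(K)\le m_r(K)+2h.
\]
An enlargement has probability at most $1/K_{\min}$, and $W(t+1)\le W(t)+N$. It therefore adds at most $2h(W(t)+N)/K_{\min}$ to $\E_t[H_{t+1}]$. Together with \eqref{eq:m} and \eqref{eq:fixedK},
\[
\Big(1-\frac{2h+1}{K_{\min}}\Big)W(t)+\E_t[H_{t+1}-H_t]\le\frac{K_t^2}2+\Lambda\E_t[\one\{\text{hit in }t\}]+b_1(t)\one\{t\text{ holding}\}+2b_2(t)+O(N^{1.2}).
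\]
Sum over $t$ and use $H_1=0\le H_{T+1}$.
\end{proof}

Next, we show that the pool can be large only while the adversary spends its budget on guessing. Let $G(I)$ be the number of guessing slots in $I$.

\begin{lemma}\label{lem:5}
We have $\Lambda\,\E[\text{number of hits}]\le\E\sum_tK_t^2+O(TN^{1.3})$. In addition, there is a random variable $\Xi\ge0$ with $\E[\Xi]=O(TN^{-0.1})$ such that, for all intervals $I\subseteq[1,T]$ simultaneously,
\begin{align}\label{eq:cube}
\sum_{t\in I}K_t^3\le\Lambda\big(G(I)+\Xi\big).
\end{align}
\end{lemma}

\begin{proof}
We have $\sum_tu_t\le\sum_tv_t+K_{\max}/h$ and $\Lambda\E_t[v_t]\le K_t^2$. The expected number of hits in slots with $K_t=K_{\max}$ is at most $T/K_{\max}$. Since $T\ge N$, the first claim follows.

For the second claim, let $\chi_t=(K_t+\frac h2)u_t-(K_t-\frac h2)v_t$. Then $\chi_t\ge(K_{t+1}^2-K_t^2)/(2h)$, so $\sum_{t\in I}\chi_t\ge-K_{\max}^2/(2h)$. A hit occurs only in a guessing slot, and then with probability at most $1/K_t$. With $\omega=h/K_{\min}$, this gives
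\[
\E_t[\chi_t]\le(1+\omega)\one\{t\text{ guessing}\}-(1-\omega)\frac{K_t^3-K_{\min}^3}{\Lambda},\qquad
\E_t[\chi_t^2]\le4K_t^2\Big(\frac1{K_t}+\frac{K_t^2}\Lambda\Big)=O(N^{0.8}).
\]
Let $\chi^*=\max_{n\le T}|\sum_{t\le n}(\chi_t-\E_t[\chi_t])|$. Doob's inequality gives $\E[\chi^*]=O(\sqrt TN^{0.4})=O(TN^{-0.1})$. For every $I$,
\[
(1-\omega)\sum_{t\in I}\frac{K_t^3-K_{\min}^3}\Lambda\le(1+\omega)G(I)+\frac{K_{\max}^2}{2h}+2\chi^*.
\]
Now use $G(I)\le T$, $\omega\le N^{-0.1}$, $K_{\min}^3/\Lambda=O(N^{-0.2})$ and $K_{\max}^2/h=O(N^{0.9})$.
\end{proof}

A \emph{reign} is a maximal interval of slots in which the same user is the oldest. Let $\Gamma_1=\max_{t\le T}a_{[2]}(t)$, and let $\Gamma_2$ be the largest number of non-holding slots in one reign. The last lemma says that the adversary cannot keep two users old. It also cannot keep one user old while doing much guessing.

\begin{lemma}\label{lem:6}
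$\E[\Gamma_1]=O(N\ln T)$ and $\E[\Gamma_2]=O(N^{0.8}\ln T)$.
\end{lemma}

\begin{proof}
A non-holding slot ends the current reign with conditional probability $\eta$. There are at most $T$ reigns, so $\Prob(\Gamma_2>n)\le T(1-\eta)^n$.

Fix $t$, and let $R_n$ be the number of users not updated in $[t,t+n-1]$. These are the $R_n$ oldest users in slot $t+n$, and at most one of them is blocked. Let $K$ be the pool size in that slot. If $R_n\le K+1$, each of them is picked with probability at least $\eta$. If $R_n>K+1$, one of them is updated with probability at least $1-1/K$. In both cases, $R_n$ drops by one with probability at least $(R_n-1)/(2N)$. Thus $\E[(R_n-1)^+]\le Ne^{-n/(2N)}$.

The event $a_{[2]}(t+n)>n$ implies $R_n\ge2$. In the first $n$ slots, all ages are at most $N+n$. Hence $\Prob(\Gamma_1>N+n)\le NTe^{-n/(2N)}$. Summing the two tail bounds, each capped at $1$, proves the lemma.
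\end{proof}

We can now determine the value of the game.

\begin{theorem}\label{th:1}
Let $J=\eps=1$, fix $0<\alpha<1$, and let $c_0=3/2^{5/3}$. As $N\to\infty$ and $T/N\to\infty$,
\begin{align}\label{eq:main}
\Delta^*-\Delta_0=(1+o(1))\max_{0\le s\le\alpha}\Big\{\frac{s^2T}{2N}+c_0(\alpha-s)^{2/3}(1-s)^{1/3}N^{1/3}\Big\}.
\end{align}
The algorithm above guarantees this value against every adversary. The adversary of Lemma~\ref{lem:2} forces it on every algorithm.
\end{theorem}

\begin{proof}
The maximum in \eqref{eq:main} equals $F^*/(NT)$. By \eqref{eq:X} and Lemma~\ref{lem:2}, it suffices to show that our algorithm has $\E[X]\le F^*+o(M)$.

Let $L_j$ be the number of holding slots in reign $j$. In the first slot of a reign, $b_1$ is either $0$ or the preceding value of $b_2$, so it is at most $\Gamma_1$. It then grows by one per slot. In the $\ell$th holding slot of the reign, $b_1\le\Gamma_1+\Gamma_2+\ell-1$. Therefore
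\[
\sum_tb_1(t)\one\{t\text{ holding}\}\le\frac12\sum_jL_j^2+T(\Gamma_1+\Gamma_2).
\]
Also, $b_2\le\Gamma_1$ and $TN\ln T=o(M)$. Lemmas~\ref{lem:4}, \ref{lem:5} and \ref{lem:6} now give
\begin{align}\label{eq:almost}
(1-o(1))\E[X]\le\E\Big[\frac32\sum_tK_t^2+\frac12\sum_jL_j^2\Big]+o(M).
\end{align}

Fix $0<\gamma<1$, and call reign $j$ \emph{long} if $L_j\ge\gamma T$. Let $\mathcal L$ be the union of the long reigns, and let $L\le\alpha T$ be their total number of holding slots. Then $\sum_jL_j^2\le L^2+\gamma T^2$ and $|\mathcal L|\ge L$. There are at most $1/\gamma$ long reigns, each with at most $\Gamma_2$ guessing slots. The whole horizon has at most $\alpha T-L$ guessing slots. Applying \eqref{eq:cube} to each long reign and to $[1,T]$,
\[
\sum_{t\in\mathcal L}K_t^3\le\frac{\Lambda(\Gamma_2+\Xi)}\gamma,\qquad\sum_{t\notin\mathcal L}K_t^3\le\Lambda(\alpha T-L+\Xi).
\]
Apply H\"older's inequality on $\mathcal L$ and on its complement, which has at most $T-L$ slots. Since $x^{2/3}$ is subadditive, every sample path satisfies
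\[
\frac32\sum_tK_t^2+\frac12\sum_jL_j^2\le F(L/T)+\frac{\gamma T^2}2+3T^{1/3}\Big(\frac{\Lambda(\Gamma_2+\Xi)}\gamma\Big)^{2/3}.
\]
We have $\E[\Gamma_2+\Xi]=o(T)$. By Jensen's inequality, the last term has mean $o(TN^{4/3})$. Thus \eqref{eq:almost} gives $\E[X]\le F^*+\gamma M+o(M)$. Since $\gamma$ is arbitrary, the proof is complete.
\end{proof}

\section{Modified System Model: Dedicated Sub-Carriers}
Now suppose that each user has its own $N_{sub}\ge2$ sub-carriers, and that blocking a user means jamming one of them. By choosing the sub-carrier uniformly, either player can fix the loss probability of a blocked update at $\eps=1/N_{sub}$. We allow any fixed $0<\eps<1$. This differs from the shared sub-carriers of \cite{bu}, where jamming affects whichever user is served. Here the adversary still has to guess the user.

We write $\Delta^*_\infty$ for any limit point of $\Delta^*$ as $T\to\infty$ with $N$ fixed. We write $\langle\cdot\rangle$ for the expected average over the $T$ slots. A fixed pool now suffices. We analyze it in a form that also covers unreliable channels.

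\begin{lemma}\label{lem:7}
Consider a group of $n$ users, and let $J\le K\le n$. Each slot is open with probability $q$, independently of the past and of the adversary's current action. In an open slot, an update is sent to a uniformly random one of the $K$ oldest users of the group, and it is lost with probability $\eps$ if that user is blocked. The group receives no other updates. Let $A$ be its total age, $x\le J$ its number of blocked users, and $A_0=\frac{n(n+1)}{2q}$. As $T\to\infty$, uniformly over adversaries,
\[
\Big(1-\frac{\eps J}K\Big)(\langle A\rangle-A_0)\le\frac{K^2}{2q}+\frac{\eps\langle x\rangle A_0}K+\frac{J}{(1-\eps)q}\Big(2n+K\ln\frac KJ+\frac{n^{3/2}}K\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:3} with $P_r=q\min(1,r/K)$. Then $m_r=\max(r,K)/q$ and $\sum_rm_r\le A_0+K^2/(2q)$. A blocked rank $j\le K$ adds
\[
\frac\eps K\sum_{r\ge j}\max(r,K)e_r\le\eps\Big(a_{[j]}+\frac AK\Big)
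\]
to the right side of \eqref{eq:drift}. Averaging over time,
\begin{align}\label{eq:avg}
\langle A\rangle\le A_0+\frac{K^2}{2q}+\frac\eps K\langle xA\rangle+\eps\langle a_{[1]}+\cdots+a_{[J]}\rangle+o(1).
\end{align}
Since $Q_r\ge(1-\eps)P_r$, averaging \eqref{eq:rank} gives $\langle e_r\rangle\le\frac1{(1-\eps)P_r}+o(1)$. Hence
\[
\langle a_{[1]}+\cdots+a_{[J]}\rangle=\sum_r\min(r,J)\langle e_r\rangle\le\frac{J}{(1-\eps)q}\Big(K+K\ln\frac KJ+n\Big)+o(1).
\]
Next, $xA\le xA_0+J(A-A_0)+J(A_0-A)^+$. The $r$th smallest age is at least the time since the $r$th most recent open slot. So, outside an event whose probability vanishes as $t\to\infty$, we have $A(t)\ge\sum_r(n+1-r)\xi_r$, where the $\xi_r$ are independent geometric variables with mean $1/q$. This sum has mean $A_0$ and variance at most $n^3/q^2$. Thus $\langle(A_0-A)^+\rangle\le n^{3/2}/q+o(1)$. Insert these bounds into \eqref{eq:avg}.
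\end{proof}

\begin{theorem}\label{th:2}
Fix $\alpha,\eps\in(0,1)$. For all $1\le J\le N$,
\begin{align}
\Delta^*_\infty=\frac{N+1}2+c_0(\alpha\eps J)^{2/3}N^{1/3}+O(J),
\end{align}
where the implied constant depends only on $\alpha$ and $\eps$.
\end{theorem}

\begin{proof}
Let $\beta_0>0$ be a small constant depending on $\alpha$ and $\eps$. By \eqref{eq:X} and uniform random scheduling, $\frac{N+1}2\le\Delta^*_\infty\le\frac N{1-\eps}$. This proves the claim for $J\ge\beta_0N$.

Let $J<\beta_0N$. For $\rho\in[\alpha J/2,\alpha J]$, the integer $K=\lceil(\eps\rho N^2/2)^{1/3}\rceil$ is $\Theta(J^{1/3}N^{2/3})$. For small $\beta_0$, it therefore satisfies $40J\le K\le N/2$.

For the lower bound, take $\rho<\alpha J$. Lemma~\ref{lem:1} and truncation give
\[
N\Big(\Delta^*_\infty-\frac{N+1}2\Big)\ge\frac32K^2-O\Big(\frac{K^3}N+JK\Big)\ge\frac32\Big(\frac{\eps\rho N^2}2\Big)^{2/3}-O(JN).
\]
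Let $\rho$ increase to $\alpha J$.

For the upper bound, take $\rho=\alpha J$, and serve a uniformly random one of the $K$ oldest users. Apply Lemma~\ref{lem:7} with $n=N$, $q=1$ and $\langle x\rangle\le\alpha J$. We have $K\ln(K/J)\le K^{3/2}J^{-1/2}=O(N)$ and $N^{3/2}/K=O(N)$. Thus
\[
\langle A\rangle-\frac{N(N+1)}2\le\big(1+O(J/K)\big)\Big(\frac{K^2}2+\frac{\alpha\eps JN^2}{2K}+O(JN)\Big)=\frac32\Big(\frac{\alpha\eps JN^2}2\Big)^{2/3}+O(JN).
\]
Dividing by $N$ completes the proof.
\end{proof}

The cube-root law does not depend on symmetry. Let $J=1$, and divide the users into a fixed number of classes. Class $\nu$ has $N_\nu=\Theta(N)$ users and fixed parameters $w_\nu>0$, $p_\nu\in(0,1]$ and $\eps_\nu\in(0,1)$. We write $w_i,p_i,\eps_i$ for the parameters of user $i$. An update to user $i$ is delivered with probability $p_i(1-\eps_i)$ if the user is blocked, and with probability $p_i$ otherwise. In the objective, $a_i$ is replaced by $w_ia_i$. Define
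\begin{align}
\lambda=\frac12\Big(\sum_i\sqrt{\frac{w_i}{p_i}}\Big)^2,\qquad f_\nu=N_\nu\sqrt{\frac{w_\nu}{2\lambda p_\nu}},\qquad\Psi=\sum_\nu\frac{f_\nu w_\nu\eps_\nu^2}{p_\nu}.
\end{align}
Then $\sum_\nu f_\nu=1$, $\lambda=\Theta(N^2)$ and $\Psi=\Theta(1)$. Up to an additive constant, $\lambda/N$ is the lower bound of \cite[Theorem~6]{kadota} for the network without an adversary.

\begin{theorem}\label{th:3}
In this model, for every fixed $0<\alpha<1$ and as $N\to\infty$,
\begin{align}\label{eq:het}
\Delta^*_\infty\le\frac\lambda N+\frac{3}{2N}(\alpha\lambda)^{2/3}\Psi^{1/3}+O(1).
\end{align}
There is an $\alpha_0>0$, depending only on the class parameters, such that \eqref{eq:het} holds with equality for $\alpha\le\alpha_0$. For every $\alpha$, we have $\Delta^*_\infty-\lambda/N=\Theta(N^{1/3})$.
\end{theorem}

\begin{proof}
Let $\kappa_*=(\alpha\lambda/\Psi)^{1/3}$. For the upper bound, the BS picks class $\nu$ with probability $f_\nu$. It then serves a uniformly random one of the $K_\nu=\lceil\kappa_*\eps_\nu f_\nu\rceil$ oldest users in that class. Apply Lemma~\ref{lem:7} to each class with $q=f_\nu p_\nu$, for which $w_\nu A_0=\lambda f_\nu+O(N)$. The averages $\langle x\rangle$ of the classes sum to at most $\alpha$. Hence the weighted total age is at most
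\[
\lambda+\frac{\kappa_*^2\Psi}2+\frac{\alpha\lambda}{\kappa_*}+O(N)=\lambda+\frac32(\alpha\lambda)^{2/3}\Psi^{1/3}+O(N).
\]

For the lower bound, we define an adversary for each $\kappa\in[0,2\kappa_*]$. Below, $C$ denotes constants that depend only on the class parameters. Let
\[
\mu_i=\frac{\kappa\eps_i}{p_i},\quad\tau_i=\sqrt{\frac{2\lambda}{w_ip_i}+\mu_i^2},\quad g_i=\tau_i-\mu_i,\quad U_i(x)=w_i\int_0^{\min(x,g_i)}(\tau_i-u)\,du,\quad z_i(x)=w_i\mu_i(x-g_i)^+.
\]
Then $0\le U_i\le\lambda/p_i$. The function $U_i+z_i$ is concave, with derivative $w_i(\tau_i-x+(x-g_i)^+)$. Expanding the square root gives
\begin{align}\label{eq:tau}
\sum_iw_i\tau_i=2\lambda+\frac{\kappa^2\Psi}2-O(N^{2/3}).
\end{align}
Put $y_i=(a_i-g_i)^+$, $Y=\sum_iw_iy_i$, $Z=\sum_iz_i(a_i)$ and $Z^-=\sum_iz_i(a_i-1)$. Let $Z_0=\lambda\min_i\eps_i/p_i$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(x)=\min(1,Z_0^2/x^2)$. It is concave and bounded by $2Z_0$, and $\Phi'$ is $(2/Z_0)$-Lipschitz.

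With $\phi=\Phi'(Z)$, the adversary blocks user $i$ with probability $\beta_i=\phi\kappa w_iy_i/\lambda$. This is feasible because $\sum_i\beta_i\le\phi Z/Z_0\le1$. We track the potential
\[
V=\sum_iU_i(a_i-1)+\Phi(Z^-),
\]
which is bounded for fixed $N$, uniformly in $\kappa$. In a slot, every argument $a_i-1$ first grows to $a_i$. Then the argument of the updated user, if any, drops to $0$.

\emph{Growth.} By concavity, the first step increases $V$ by at least
\begin{align}\label{eq:aging}
\sum_iw_i(\tau_i-a_i)+Y-(1-\phi)(Z-Z^-).
\end{align}
Let $k$ be the number of users with $y_i>0$, so that $Z-Z^-\le C\kappa k$. Users that have been updated have distinct ages, and $g_i$ is constant within a class. After the first $O(N)$ slots, which we ignore, any user that has never been updated has $y_i\ge N$. Hence $k\le C(1+\sqrt Y)$.

If $\phi<1$, then $Z>Z_0$, so $Y\ge\lambda/(C\kappa)\ge1$ for large $N$. Since $\kappa^3\le8\alpha\lambda/\Psi$, this gives $\kappa^2\le C\alpha Y$. Therefore $Z-Z^-\le C\sqrt\alpha\,Y$. Choose $\alpha_0<1$ with $C\sqrt{\alpha_0}\le\frac12$. For $\alpha\le\alpha_0$, the quantity in \eqref{eq:aging} is then always at least $\sum_iw_i(\tau_i-a_i)+\frac{1+\phi}2Y$.

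\emph{Update.} Write $z_i=z_i(a_i)$. An update to user $i$ lowers $V$ by at most $\lambda/p_i+\phi z_i+\omega_i$, where $\omega_i=\min(z_i^2/Z_0,2Z_0)$. Since $p_i\phi z_i=\lambda\eps_i\beta_i$,
\[
p_i(1-\eps_i\beta_i)\Big(\frac\lambda{p_i}+\phi z_i\Big)=\lambda(1-\eps_i^2\beta_i^2)\le\lambda.
\]
Let $\omega$ be $\omega_i$ for the updated user, and $0$ if there is none. Whatever the BS does, conditionally on the past,
\begin{align}\label{eq:oneslot}
\sum_iw_ia_i+\E[V'-V]\ge\sum_iw_i\tau_i-\lambda+\frac{1+\phi}2Y-\E[\omega].
\end{align}

\emph{Summing over a block.} Keep $\kappa$ fixed for $B$ slots. The first update of each user in this block has $\omega\le2Z_0$. At any later update, the user has contributed at least $w_iy_i^2/2$ to $\sum_tY$ since its preceding update. Thus
\[
\sum_t\omega\le2NZ_0+\frac{C\kappa_*^2}\lambda\sum_tY=2NZ_0+\frac\zeta2\sum_tY,\qquad\zeta=O(N^{-2/3}).
\]
For $\kappa>0$, we have $\frac{1+\phi-\zeta}2Y\ge(1-\zeta)\phi Y=(1-\zeta)\frac\lambda\kappa\sum_i\beta_i$.

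Fix an algorithm and a history up to the start of the block. Let $x(\kappa)$ be the expected fraction of slots in the block in which a user is blocked. By \eqref{eq:tau} and \eqref{eq:oneslot}, the expected average of $\sum_iw_ia_i$ over the block is at least
\begin{align}\label{eq:block}
\lambda+\frac{\kappa^2\Psi}2+(1-\zeta)\frac{\lambda x(\kappa)}\kappa-O(N^{2/3})-\frac{C_N}B,
\end{align}
where $C_N$ does not depend on $\kappa$, $B$ or the history.

\emph{Choosing $\kappa$.} The function $x$ is continuous, since a block has finitely many outcomes and their probabilities are continuous in $\kappa$. Also, $x(0)=0$. Fix $0<\alpha'<\alpha$. At the start of each block, the adversary takes $\kappa=2\kappa_*$ if $x(2\kappa_*)\le\alpha'$. Otherwise, it takes a $\kappa$ with $x(\kappa)=\alpha'$.

In the first case, $\kappa^2\Psi/2=2(\alpha\lambda)^{2/3}\Psi^{1/3}$. In the second case, minimizing over $\kappa$ shows that the second and third terms of \eqref{eq:block} sum to at least $\frac32((1-\zeta)\alpha'\lambda)^{2/3}\Psi^{1/3}$. Truncation enforces the budget. This adversary may depend on the algorithm, because $\Delta^*=\inf_\pi\sup_\sigma\Delta^{\pi,\sigma}$. Letting $T\to\infty$, then $B\to\infty$, and then $\alpha'\to\alpha$ gives equality in \eqref{eq:het}. The last claim of the theorem follows because $\Delta^*$ is nondecreasing in $\alpha$.
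\end{proof}

\section{Discussion}
Theorem~\ref{th:1} shows when the consecutive attack is the right one. Put $\theta=T/N^{4/3}$ and $\varphi(s)=c_0(\alpha-s)^{2/3}(1-s)^{1/3}$. The adversary maximizes $\theta s^2/2+\varphi(s)$. The function $\varphi$ is concave, with negative slope at $0$ and slope $-\infty$ at $\alpha$. Define
\[
\theta_c=\min_{0<s\le\alpha}\frac{2(\varphi(0)-\varphi(s))}{s^2}\in(0,\infty).
\]
For $\theta<\theta_c$, the only maximizer is $s=0$, so the whole budget goes to guessing. For $\theta>\theta_c$, every maximizer satisfies $2|\varphi'(0)|/\theta\le s<\alpha$. The optimal block length therefore jumps at $\theta_c$. As $\theta\to\infty$, the value becomes $\Delta_0+(1+o(1))\frac{\alpha^2T}{2N}$. Thus the coefficient $\alpha^2$ in the lower bound of \cite{bu} is the correct one for long horizons, even when the adversary listens.

For shorter horizons, listening changes the order of the damage. Suppose that the adversary fixes its actions in advance, and the BS runs round robin in a secret uniformly random order. Each blocking then destroys an update with probability $1/N$. Removing the lost updates in time order shows that each adds at most $NT$ to the total age. The excess age is therefore at most $\alpha T/N$. For $N\ll T\ll N^{4/3}$ this is $o(N^{1/3})$, while a listening adversary forces $(1+o(1))c_0\alpha^{2/3}N^{1/3}$.

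In the model of Theorem~\ref{th:2} with $J=1$, the familiar schedules all lose a constant factor. Uniform random scheduling has age at least $N$. Drawing a new random order in every round gives about $7N/12$, even without jamming. A deterministic algorithm can be made to lose a fraction $\alpha\eps$ of its updates, so its age is at least about $\frac N{2(1-\alpha\eps)}$. The pool has age $N/2+\Theta(N^{1/3})$ and is optimal up to an additive constant. If the adversary can block a fraction $\beta$ of the users at once, the same theorem gives $\Delta^*_\infty/N=\frac12+c_0(\alpha\eps\beta)^{2/3}+O(\beta)$. For small $\beta$, the relative damage is of order $\beta^{2/3}$, which is much larger than the fraction of users blocked.

We have not determined the value without acknowledgements, although our lower bounds apply there. The exact first-order value for fixed $\beta>0$, and the coefficient in Theorem~\ref{th:3} for $\alpha>\alpha_0$, also remain open.

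\section{Conclusion}
We determined the asymptotic minimax age of a large network with acknowledgements, facing a budgeted adversary that observes the past and targets individual users. The base station should randomize over a small pool of its oldest users, and the adversary should guess users in proportion to how overdue they are. With one blocked user per slot, the resulting price of unpredictability is of order $N^{1/3}$. When blocking always succeeds, consecutive blocking enters the optimal attack only beyond a horizon of order $N^{4/3}$. When blocking can fail, the cube-root term is the leading long-run cost of the adversary.

\end{document}
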